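# Learning to price many products through Slutsky symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller of $d$ interacting products faces $d^2$ unknown cross-price effects. In *blind network revenue management*, the nonparametric version of this learning problem, the best known $\sqrt T$ regret bound grows like $d^{3.25}$, and the correct dependence on $d$ has remained open. We determine it for well-conditioned demand that obeys the law of demand. The minimax regret per product is
$$\Theta\Big(\sqrt T+\min\big\{\alpha^2T,\ \sqrt{\kappa dT}\big\}\Big),$$
with no logarithmic factors. Here $\alpha$ bounds the asymmetry of the cross-price effects, and $\kappa\in[1,d]$ measures how correlated the noise is across products. Buyers who maximize value minus payment have $\alpha=0$, so for them $d$ interacting products are no harder to price than $d$ unrelated ones. Our algorithm, *Reciprocal Nudge Pricing* (RNP), obtains the whole revenue gradient from two experiments, whatever the value of $d$. We also treat ill-conditioned and changing demand whose revenue is concave in prices. There the optimal dimension-free regret is $\Theta(T^{3/4})$, and $\Theta(T^{2/3})$ when revenue is smooth.

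## 1 Introduction

A retailer who changes one price changes the sales of many products. When demand is unknown, these effects must be learned while selling, often from limited inventories [1, 2]. For one product with regular demand, learning costs $\Theta(\sqrt T)$ over $T$ rounds [3–5]. How much more does each product cost when it interacts with $d-1$ others?

A method suited to large catalogues should meet two requirements: i) it assumes no parametric, sparse or low-rank form for the cross-price effects; ii) its cost per product does not grow with $d$. Nonparametric methods meet the first requirement only. Besbes and Zeevi [2] obtained regret $\widetilde O(T^{(d+2)/(d+3)})$, and Chen and Shi [6] reduced the exponent to $4/5$. Miao and Wang reached $\widetilde O(d^{3.5}\sqrt T)$ [7] and then $\widetilde O(d^{3.25}\sqrt T)$ [8], the best bound we know of. Mueller, Syrgkanis and Taddy [9] meet the second requirement, with regret $O(T^{3/4})$, by assuming linear demand of low rank.

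The obstacle is a transpose. If demand $D$ has Jacobian $J$, the revenue gradient is $D(p)+J^\top p$. Moving prices in a direction $v$ reveals $Jv$, and in general about $d$ such experiments are needed to assemble $J^\top p$. However, $J$ is symmetric whenever buyers maximize value minus payment. This is *Slutsky symmetry*, and it underlies Ramsey's rule for optimal taxes [10, 11]. It means that scaling all prices by a common factor reveals the entire gradient.

Turning this identity into a learning guarantee raises four issues: i) revenue is usually concave in quantities, which the seller cannot set directly; ii) finite differences amplify noise; iii) experiments consume inventory; iv) real demand is at best approximately symmetric. Our contributions address all four:

- We introduce RNP and prove that its regret per product is $O(\sqrt T+\alpha^2T)$, under inventory constraints and independently of $d$ (Theorem 3.1).
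- For arbitrary asymmetry, we give a variant with regret per product $O(\sqrt{\kappa dT})$ (Theorem 3.2). The better of the two algorithms is minimax optimal for every $d,T,\kappa,\alpha$ (Theorem 4.1). With independent noise, the optimal *total* regret is thus $\Theta(d\sqrt T)$ under symmetry and $\Theta(d^{3/2}\sqrt T)$ without it, for $T\ge d$.
- When revenue is concave in prices, we remove all conditioning assumptions and let demand change over time. We obtain dimension-free regret $O(T^{3/4})$, or $O(T^{2/3})$ for smooth revenue (Theorem 3.3), and show that both exponents are optimal (Theorem 4.2).

## 2 Problem statement

### 2.1 Notations & model description

**Notations.** We measure everything per product:
$$\langle u,v\rangle:=\tfrac1d\,u^\top v,\qquad \|v\|^2:=\langle v,v\rangle .$$
The all-ones vector $\mathbf 1$ has norm $1$. Gradients, distances and projections $\Pi$ refer to this inner product. For matrices, $\|\cdot\|$ is the spectral norm. Total revenue and total regret are $d$ times the quantities below.

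**Demand model.** The seller knows a constant $\Lambda\ge20$ and two nonempty closed convex sets inside the ball of radius $\Lambda$. The set $\mathcal P$ contains prices. The set $\mathcal X$ contains the admissible average sales, and encodes the inventory constraints.

In round $t$ the seller posts $p_t\in\mathcal P^+:=\mathcal P+[-1/\Lambda,1/\Lambda]^d$, observes sales $x_t=D(p_t)+\xi_t$, and earns $\langle p_t,x_t\rangle$. The function $D$ is unknown, and we write $R(p):=\langle p,D(p)\rangle$.

**Assumptions.** Fix $\alpha\in[0,1]$ and $\kappa\in\{1,\dots,d\}$.

- **(A1) Law of demand.** $D$ is $C^1$ on $\mathcal P^+$. Its Jacobian satisfies $\|J\|\le\Lambda$, $\langle v,Jv\rangle\le-\|v\|^2/\Lambda$ and $\|J(p)-J(q)\|\le\Lambda\|p-q\|_\infty$.
- **(A2) Reachability.** $rz\in D(\mathcal P)$ whenever $z\in\mathcal X$ and $|r-1|\le1/\Lambda$.
- **(A3) Regularity.** Let $P:=D^{-1}$ and $\phi(z):=\langle z,P(z)\rangle$. Then $\nabla\phi$ is $\Lambda$-Lipschitz on $D(\mathcal P)$, and $\phi$ is $1/\Lambda$-strongly concave on $\mathcal X$.
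- **(A4) Noise.** Given the past and the seller's choices, $\xi_t$ has mean zero. Its covariance matrix has trace at most $\Lambda d$ and norm at most $\Lambda\kappa$.
- **(A5) Asymmetry.** $\|J-J^\top\|\le\alpha$ on $\mathcal P$.

By (A1), $D$ is injective, $P$ is $C^1$ near $D(\mathcal P)$, and $\|J^{-1}\|\le\Lambda$. Independent noise of bounded variance has $\kappa=1$, while a shock common to all products has $\kappa=d$.

Suppose each buyer maximizes $v(x)-p^\top x$ for some valuation $v$. By the envelope theorem, $D=-\nabla U$, where $U$ is the expected buyer surplus per product. Hence $\alpha=0$, however the valuations are distributed.

### 2.2 Pricing as constrained optimization

**Problem formulation.** We compare against the fluid value $\phi^*:=\max_{\mathcal X}\phi$, as in [1, 2]. The *regret* and the *constraint violation* of a policy are
$$\mathcal R:=T\phi^*-\mathbb E\sum_{t\le T}\langle p_t,x_t\rangle,\qquad 
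\mathcal V:=\mathbb E\max_{t\le T}\ \operatorname{dist}\Big(\sum_{s\le t}x_s,\ t\mathcal X\Big).$$
We want both to be small. Corollary A.4 converts such guarantees to the model in which selling stops as soon as a resource runs out.

**Algorithmic baseline.** A seller who knew $D$ could run projected gradient ascent on $\phi$. With $K(z):=J(P(z))^{-1}$, the gradient is
$$\nabla\phi(z)=P(z)+K(z)^\top z. \tag{1}$$
Our task is to emulate this method from noisy sales.

## 3 Reciprocal Nudge Pricing (RNP)

### 3.1 Definition & equivalence with gradient ascent

Differentiating along a ray and using Eq. (1) gives
$$\frac{d}{dr}\big[rP(rz)\big]=\nabla\phi(rz)+\big(K(rz)-K(rz)^\top\big)\,rz. \tag{2}$$
The last term vanishes under symmetry. So it suffices to find the prices that sell slightly more of everything, and those that sell slightly less of everything.

We find such prices by tâtonnement. A *tracker* with target $y$ starts from any $q_1\in\mathcal P$. At its $j$-th step it posts $q_j$, observes sales $x$, and sets
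$$q_{j+1}=\Pi_{\mathcal P}\Big(q_j+\frac\Lambda j\,(x-y)\Big).$$

**Algorithm 1 (RNP).** Let $\eta=1/(2\Lambda^2)$ and pick $z_1\in\mathcal X$. For epochs $k=1,2,\dots$:

1. Set $n_k=\lceil(1+\eta)^k\rceil$ and $\delta=n_k^{-1/4}/\Lambda$.
2. Alternate between two trackers with targets $(1\pm\delta)z_k$, for $n_k$ steps each. Call their final iterates $p^\pm$.
3. Set $g_k=\big((1+\delta)p^+-(1-\delta)p^-\big)/(2\delta)$.
4. Set $z_{k+1}=\Pi_{\mathcal X}(z_k+g_k/\Lambda)$.

RNP stores a constant number of vectors and does not need to know $T$, $\alpha$ or $\kappa$.

> **Theorem 3.1.** Under (A1)–(A5), RNP satisfies $\mathcal R\le C(\sqrt T+\alpha^2T)$ and $\mathcal V\le C\sqrt T$, where $C$ depends only on $\Lambda$.

*Proof sketch.* After $n$ steps a tracker has mean squared error $O(1/n)$. By Eq. (2), $g_k$ then has mean squared error $O(\delta^2+\alpha^2+1/(n\delta^2))$. The two nudges cancel to first order in revenue, and they cancel exactly in the sales targets. An epoch therefore costs $O(\sqrt n+\alpha^2n)$. See App. A.1.2. ∎

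**Example.** Suppose $d$ customers arrive per round, and each buys product $i$ with probability $e^{a_i-p_i}/(d+\sum_je^{a_j-p_j})$, where $|a_i|\le1$. Then
$$J=-\operatorname{diag}(D)+DD^\top/d,\qquad P_i(z)=a_i-\log z_i+\log(1-\langle\mathbf 1,z\rangle).$$
For $\mathcal P=[0.1,5]^d$ and $\mathcal X\subseteq[0.05,0.2]^d$, the assumptions hold with $\alpha=0$, $\kappa=1$ and an absolute constant $\Lambda$. Over $N=dT$ customers, RNP has total regret $O(\sqrt{dN})$ without being told that demand is logit.

### 3.2 Extension to asymmetric demand

Without symmetry, the term $K^\top z$ in Eq. (1) must be estimated with random probes. We draw them from the density $\varrho(u)=\frac{15}{16}(1-u^2)^2$ on $[-1,1]$. Its score $\psi(u):=-\varrho'(u)/\varrho(u)=4u/(1-u^2)$ satisfies
$$\mathbb E\,\psi(u)^2=10,\qquad \mathbb E[\psi(u)f(u)]=\mathbb E f'(u)\quad\text{for every } f\in C^1. \tag{3}$$

**Algorithm 2.** Keep $n_k$ and step 4 of Algorithm 1, and compute $g_k$ as follows.

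1. Set $\delta=\min\{1,(\kappa d/n_k)^{1/4}\}/\Lambda$. Run one tracker with target $z_k$ for $n_k$ steps, and call its final iterate $p$.
2. Set $w_1=0$. For $j=1,\dots,n_k$, draw $u\sim\varrho^{\otimes d}$, post $p\pm\delta u$, observe the sales $x^\pm$, and set
$$w_{j+1}=\Pi_{\{\|w\|\le\Lambda^2\}}\Big(w_j+\frac\Lambda j\Big[\frac{w_j^\top(x^+-x^-)}{2\delta}\,\psi(u)-z_k\Big]\Big),$$
where $\psi$ acts coordinatewise.
3. Set $g_k=p+w_{n_k+1}$.

> **Theorem 3.2.** Under (A1)–(A4), Algorithm 2 satisfies $\max\{\mathcal R,\mathcal V\}\le C\sqrt{\kappa dT}$, where $C$ depends only on $\Lambda$.

*Proof sketch.* Step 2 solves $J^\top w=z_k$, up to a bias of order $\delta$, from samples of variance $O(\kappa d/\delta^2)$. See App. A.1.3. ∎

### 3.3 Extension to ill-conditioned and changing demand

We now replace (A1)–(A5) by the following *concave model*, which has no inventory constraints.

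- $\mathcal P$ is closed and convex, contains $0$, and lies in the unit ball. The seller may post any price in $\frac54\mathcal P$.
- Round $t$ has mean demand $D_t=-\nabla U_t$, where the $C^1$ functions $U_t$ are arbitrary but fixed in advance. The conditional mean of $\|x_t\|^2$ is at most $4$.
- $R_t(p):=\langle p,D_t(p)\rangle$ is concave on $\frac54\mathcal P$.

The regret is $\max_{q\in\mathcal P}\sum_tR_t(q)-\mathbb E\sum_t R_t(p_t)$. Since revenue is now concave in prices, we nudge the prices directly.

**Algorithm 3.** Fix $\delta\le1/8$ and $q_1=0$. In round $t$, draw a *scalar* $u_t\sim\varrho$ and set $r_t=1+\delta u_t$. Post $r_tq_t$, observe $x_t$, and update
$$g_t=\frac{r_t\psi(u_t)}{\delta}\,x_t,\qquad q_{t+1}=\Pi_{\mathcal P}\Big(q_t+\frac{\delta}{8\sqrt T}\,g_t\Big).$$

> **Theorem 3.3.** In the concave model, Algorithm 3 with $\delta=T^{-1/4}/8$ has regret at most $CT^{3/4}$. If every $\nabla R_t$ is $\beta$-Lipschitz, then $\delta=T^{-1/6}/8$ gives regret at most $C(1+\beta)T^{2/3}$. The constant $C$ is absolute.

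*Proof sketch.* Although only one scalar is random, $g_t$ is an unbiased estimate of the full gradient of the concave function $q\mapsto\mathbb E[R_t(rq)/r]$. See App. A.2. ∎

## 4 Lower bounds

**Foreword.** Both results hold against all policies, including randomized ones. The hard instances have nonnegative, bounded prices and sales. Proofs are in App. A.3.

> **Theorem 4.1.** Let $\mathcal P=[\frac34,\frac54]^d$ and $\mathcal X=[0.9,1.1]^d$. For all $d,T,\kappa,\alpha$ and every policy, some instance with linear demand satisfies (A1)–(A5) and has
> $$\mathcal R\ge\tfrac1{2000}\max\Big\{\sqrt T,\ \min\{\alpha^2T,\sqrt{\kappa dT}\}\Big\}.$$

Together with Theorems 3.1 and 3.2, this shows that for fixed $\Lambda$ the minimax value of $\max\{\mathcal R,\mathcal V\}$ is $\Theta(\sqrt T+\min\{\alpha^2T,\sqrt{\kappa dT}\})$. In the hard instances $J-J^\top$ has rank at most two, so assuming that the asymmetry has low rank would not help.

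> **Theorem 4.2.** There is an absolute $c>0$ such that the following holds in the concave model for all large $T$, with $d=T$ and $\mathcal P=[0,1]^d$. Every policy has regret at least $cT^{3/4}$ on some time-invariant instance. It also has regret at least $cT^{2/3}$ on some time-invariant instance with linear demand and $\beta=3$.

## 5 Discussion

**Limitations.** The works [7, 8] require a well-conditioned Jacobian, whereas (A1) also fixes the sign of its symmetric part. For buyers who maximize value minus payment the two conditions coincide. In general ours is stronger, and our upper bounds do not cover demand that violates it. Those works also normalize their constants differently, so the exponents of $d$ should be compared with that in mind. We assume that the seller knows a reachable set $\mathcal X$, and we have not optimized the dependence on $\Lambda$. Choosing between Algorithms 1 and 2 requires a bound on $\alpha$.

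**Related work.** Optimizing over quantities while an inner loop finds the matching prices is due to Roth, Ullman and Wu [12], and is also used in [6, 13]. Their outer loops either maximize welfare, whose gradient is given by the price itself, or rely on derivative-free optimization whose cost grows with $d$.

Replacing a transposed Jacobian by a nudged experiment is the principle of perturbation-based differentiation [14] and of equilibrium propagation [15]. The centered nudge appears in [16], and a similar device is used in bilevel optimization [17]. The limits of computing without a transpose are studied in [18].

Algorithm 3 follows the one-point method of [19]. The exponents $3/4$ and $2/3$ appear in [19, 20] with factors polynomial in $d$. Our lower bounds combine Assouad's method, as used for bandit optimization in [21], with the uninformative prices of [4, 5]. Hiding a slope inside a kink is related to the oracle lower bounds of [22].

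**Future work.** Income effects and product-specific price sensitivities both break symmetry, each in a structured way. It would be useful to know which such structures still allow a small cost per product. The exact dependence on $d$ in the concave model, for $d$ much smaller than $T$, also remains open.

**Conclusion.** For well-conditioned demand, the number of products affects the cost of learning per product only through the antisymmetric part of the cross-price effects. When that part vanishes, the seller can price optimally without ever estimating them.

## A Supplementary material

### A.1 Upper bounds for well-conditioned demand

**Summary.** Lemmas A.1 and A.2 are standard facts on stochastic approximation and inexact gradient steps [23, 24], proved here for completeness. Lemma A.3 reduces Theorems 3.1 and 3.2 to two estimates per epoch.

In this section $C$ depends only on $\Lambda$ and may change from line to line. By (A1) and (A2), $D$ and $R$ are bounded by $C$ and $C$-Lipschitz on $\mathcal P^+$.

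#### A.1.1 Technical lemmas

> **Lemma A.1 (Tracking).** Let $\mathcal K$ be closed and convex with diameter at most $2\Lambda^2$, and let $q_1,q^*\in\mathcal K$. Let $q_{j+1}=\Pi_{\mathcal K}(q_j+\frac\Lambda jY_j)$. Suppose that, given the past,
> $$\langle\mathbb EY_j,q_j-q^*\rangle\le-\|q_j-q^*\|^2/\Lambda,\qquad\mathbb E\|Y_j\|^2\le V.$$
> Then $\mathbb E\|q_j-q^*\|^2\le C(1+V)/j$.

*Proof.* Let $e_j=\mathbb E\|q_j-q^*\|^2$. Projections are nonexpansive, so
$$e_{j+1}\le(1-2/j)e_j+\Lambda^2V/j^2.$$
Set $B=8\Lambda^4+\Lambda^2V$. Then $e_j\le B/j$ for $j=1,2$. If this holds for some $j\ge2$, then $e_{j+1}\le B(j-1)/j^2\le B/(j+1)$. ∎

For a tracker with target $y\in D(\mathcal P)$, take $q^*=P(y)$ and $Y_j=x-y$. By (A1) and (A4) the lemma applies with $V\le C$, so
$$\mathbb E\|q_j-P(y)\|^2\le C/j. \tag{4}$$

> **Lemma A.2 (Inexact ascent).** Let $z^*$ maximize $\phi$ on $\mathcal X$, and define
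> $$W(z):=\phi^*-\phi(z)+\Big(\frac\Lambda2-\frac1{4\Lambda}\Big)\|z-z^*\|^2.$$
> If $z\in\mathcal X$ and $z'=\Pi_{\mathcal X}(z+g/\Lambda)$, then $W(z')\le(1-\eta)W(z)+\Lambda\|g-\nabla\phi(z)\|^2$.

*Proof.* Smoothness and strong concavity at $z$ give
$$\phi^*-\phi(z')\le\langle\nabla\phi(z),z^*-z'\rangle+\tfrac\Lambda2\|z'-z\|^2-\tfrac1{2\Lambda}\|z-z^*\|^2.$$
Optimality of the projection gives
$$\langle g,z^*-z'\rangle\le\tfrac\Lambda2\big(\|z-z^*\|^2-\|z'-z\|^2-\|z'-z^*\|^2\big).$$
Young's inequality gives
$$\langle\nabla\phi(z)-g,z^*-z'\rangle\le\Lambda\|g-\nabla\phi(z)\|^2+\tfrac1{4\Lambda}\|z'-z^*\|^2.$$
Adding the three inequalities yields
$$W(z')\le\big(\tfrac\Lambda2-\tfrac1{2\Lambda}\big)\|z-z^*\|^2+\Lambda\|g-\nabla\phi(z)\|^2.$$
Finally, $\frac\Lambda2-\frac1{2\Lambda}\le(1-\eta)(\frac\Lambda2-\frac1{4\Lambda})$. ∎

We split each epoch into *blocks* of one or two consecutive rounds. The *defect* of a block $B$ in epoch $k$ is
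$$\Big|\sum_{t\in B}\big(R(p_t)-\phi(z_k)\big)\Big|+\Big\|\sum_{t\in B}\big(D(p_t)-z_k\big)\Big\|.$$

> **Lemma A.3 (From epochs to regret).** Consider Algorithm 1 or 2, and let $a\ge1$ and $b\ge0$. Suppose that for every $k$:
>
> (i) $\mathbb E\|g_k-\nabla\phi(z_k)\|^2\le C(a/\sqrt{n_k}+b)$;
>
> (ii) the defects in epoch $k$ have expected sum at most $Ca\sqrt{n_k}$.
>
> Then $\mathcal R\le C(a\sqrt T+bT)$ and $\mathcal V\le Ca\sqrt T$.

*Proof.* We have $(1+\eta)^k\le n_k\le2(1+\eta)^k$ and $(1-\eta)\sqrt{1+\eta}\le1-\eta/2$. Unrolling Lemma A.2 from $W(z_1)\le C$ and using (i) therefore gives
$$\mathbb E[\phi^*-\phi(z_k)]\le\mathbb EW(z_k)\le C(a/\sqrt{n_k}+b).$$
Epoch $k$ has $2n_k$ or $3n_k$ rounds. Over the epochs begun by round $T$, geometric growth gives $\sum_kn_k\le CT$ and $\sum_k\sqrt{n_k}\le C\sqrt T$.

Let $k(t)$ be the epoch of round $t$. The regret is at most $\sum_t\mathbb E[\phi^*-\phi(z_{k(t)})]$, plus the expected sum of defects, plus $C$ for an unfinished block. This is at most $C(a\sqrt T+bT)$.

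By convexity, $\sum_{s\le t}z_{k(s)}\in t\mathcal X$. So the distance in the definition of $\mathcal V$ is at most $\|\sum_{s\le t}\xi_s\|$, plus the sum of defects, plus $C$. Doob's inequality and (A4) give $\mathbb E\max_{t\le T}\|\sum_{s\le t}\xi_s\|\le2\sqrt{\Lambda T}$. ∎

#### A.1.2 Proof of Theorem 3.1

We check Lemma A.3 with $a=1$ and $b=\alpha^2$. Condition on the history before epoch $k$, and write $z=z_k$, $n=n_k$ and $y^\pm=(1\pm\delta)z$. By (A2), the segment $[y^-,y^+]$ lies in $D(\mathcal P)$.

**Gradient error.** Let
$$\bar g:=\frac{(1+\delta)P(y^+)-(1-\delta)P(y^-)}{2\delta}.$$
This is the average of Eq. (2) over $r\in[1-\delta,1+\delta]$. Since $K-K^\top=J^{-1}(J^\top-J)J^{-\top}$, we have $\|K-K^\top\|\le\Lambda^2\alpha$. With (A3), this gives $\|\bar g-\nabla\phi(z)\|\le C(\delta+\alpha)$. By Eq. (4), $\mathbb E\|g_k-\bar g\|^2\le C/(n\delta^2)$. The choice $\delta=n^{-1/4}/\Lambda$ proves (i).

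**Defects.** Let the $j$-th block consist of the $j$-th steps $q_j^\pm$ of the two trackers. We have $y^++y^-=2z$, and (A3) gives $|\phi(y^+)+\phi(y^-)-2\phi(z)|\le C\delta^2$. Since $D(P(y))=y$ and $R(P(y))=\phi(y)$, the defect of this block is at most
$$C\big(\delta^2+\|q_j^+-P(y^+)\|+\|q_j^--P(y^-)\|\big).$$
By Eq. (4), the expected sum over $j\le n$ is at most $C(n\delta^2+\sqrt n)\le C\sqrt n$. This proves (ii). ∎

#### A.1.3 Proof of Theorem 3.2

We check Lemma A.3 with $a=\sqrt{\kappa d}$ and $b=0$. Write $z=z_k$ and $n=n_k$, and note that $\delta^2\le a/\sqrt n$.

**Mean of the probes.** Condition on the history up to the end of step 1. The matrix $\bar J:=\mathbb E_uJ(p+\delta u)$ satisfies the first two bounds of (A1), and $\|\bar J-J(p)\|\le\Lambda\delta$. For $\|w\|\le\Lambda^2$, define
$$f(u):=\frac{w^\top\big(D(p+\delta u)-D(p-\delta u)\big)}{2\delta}.$$
Its vector of partial derivatives is $\frac12\big(J(p+\delta u)+J(p-\delta u)\big)^\top w$. By Eq. (3) and the symmetry of $\varrho$, $\mathbb E[f(u)\psi(u)]=\bar J^\top w$. So the bracket in step 2 has conditional mean $\bar J^\top(w_j-w^*)$, where $w^*:=\bar J^{-\top}z$ has norm at most $\Lambda^2$.

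**Variance of the probes.** We have $\sum_i(\partial_if)^2\le Cd$, and $\mathbb Ef=0$ because $f$ is odd. The Brascamp–Lieb inequality [25] implies that
$$\operatorname{Var}f\le\lambda^{-1}\,\mathbb E\sum_i(\partial_if)^2$$
under any density $e^{-H}$ on a convex domain whose potential $H$ has Hessian matrix at least $\lambda I$. Since $(-\log\varrho)''\ge4$, we get $\mathbb Ef^2\le Cd$.

Let $f_i$ be $f$ with $u_i$ set to $0$. Then $|f-f_i|\le C\sqrt d$, and $f_i$ is independent of $u_i$. Hence
$$\mathbb E[f^2\psi(u_i)^2]\le20\,\mathbb Ef_i^2+Cd\le Cd.$$
Averaging over $i$ gives $\mathbb E\|f(u)\psi(u)\|^2\le Cd$.

Given $u$, the noise in $w^\top(x^+-x^-)$ has variance at most $2\Lambda\kappa d\|w\|^2$ by (A4). So the bracket has second moment at most $C\kappa d/\delta^2$, and Lemma A.1 gives
$$\mathbb E\|w_{n+1}-w^*\|^2\le C\kappa d/(n\delta^2).$$

**Gradient error.** By Eq. (1), $\nabla\phi(D(p))=p+J(p)^{-\top}D(p)$. Using (A3) and $\|\bar J^{-1}-J(p)^{-1}\|\le C\delta$, we obtain
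$$\|p+w^*-\nabla\phi(z)\|\le C\big(\delta+\|D(p)-z\|\big).$$
Together with Eq. (4),
$$\mathbb E\|g_k-\nabla\phi(z)\|^2\le C\Big(\delta^2+\frac1n+\frac{\kappa d}{n\delta^2}\Big).$$
For $n\ge\kappa d$ this is at most $Ca/\sqrt n$. For $n<\kappa d$ the same bound holds because $g_k$ and $\nabla\phi(z)$ are bounded by $C$. This proves (i).

**Defects.** Each round of step 1 is a block. By Eq. (4), these blocks contribute at most $C\sqrt n$ in expectation. Each pair of probes in step 2 is also a block. By (A1),
$$\|D(p+\delta u)+D(p-\delta u)-2D(p)\|\le C\delta^2,\qquad\|D(p+\delta u)-D(p-\delta u)\|\le C\delta.$$
It follows that $|R(p+\delta u)+R(p-\delta u)-2R(p)|\le C\delta^2$. So a pair has defect at most $C(\delta^2+\|p-P(z)\|)$, and the $n$ pairs contribute at most $Ca\sqrt n$ in expectation. This proves (ii). ∎

#### A.1.4 Hard inventory constraints

> **Corollary A.4.** Consider any number of resources, each with stock $T$. Suppose sales $x$ use $\langle a_j,x\rangle$ units of resource $j$, where $\|a_j\|\le A$ and $\langle a_j,z\rangle\le1$ on $\mathcal X$. Let $\tau$ be the first round in which some stock is exceeded. Forfeiting all revenue from round $\tau$ onward increases the regret by at most $C(A\mathcal V+\sqrt T)$.

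*Proof.* If $\tau\le T$, then for some $j$,
$$T<\Big\langle a_j,\sum_{s\le\tau}x_s\Big\rangle\le\tau+A\operatorname{dist}\Big(\sum_{s\le\tau}x_s,\ \tau\mathcal X\Big).$$
The forfeited revenue is at most $C(T-\tau+1)+2\max_t|\sum_{s\le t}\langle p_s,\xi_s\rangle|$. Take expectations and apply Doob's inequality. ∎

### A.2 Upper bounds in the concave model

**Summary.** We prove Theorem 3.3 by showing that Algorithm 3 is online gradient ascent on a smoothed revenue. From here on, $C$ is an absolute constant.

**Unbiasedness.** With $r=1+\delta u$ and $u\sim\varrho$, let $G_t(q):=\mathbb E[R_t(rq)/r]$. This function is concave on $\mathcal P$. Since $D_t=-\nabla U_t$,
$$R_t(rq)/r=\langle q,D_t(rq)\rangle=-\frac{d}{dr}U_t(rq).$$
By Eq. (3), $G_t(q)=-\delta^{-1}\mathbb E[\psi(u)U_t(rq)]$. Differentiating in $q$ gives
$$\nabla G_t(q)=\delta^{-1}\,\mathbb E[\psi(u)\,r\,D_t(rq)].$$
So $g_t$ has conditional mean $\nabla G_t(q_t)$. Also $\mathbb E\|g_t\|^2\le(9/8)^2\cdot40/\delta^2\le64/\delta^2$.

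**Smoothed regret.** Let $\gamma=\delta/(8\sqrt T)$ and fix $q\in\mathcal P$. Nonexpansiveness of the projection gives
$$2\gamma\langle g_t,q-q_t\rangle\le\|q_t-q\|^2-\|q_{t+1}-q\|^2+\gamma^2\|g_t\|^2.$$
Summing over $t$ and using concavity,
$$\mathbb E\sum_t\big(G_t(q)-G_t(q_t)\big)\le\frac1{2\gamma}+\frac{32\gamma T}{\delta^2}=\frac{8\sqrt T}\delta.$$

**Removing the smoothing.** For any $q\in\mathcal P$, the function $h(r)=R_t(rq)$ is concave on $[0,\frac54]$ and satisfies $|h|\le\frac52$. It is therefore $C$-Lipschitz on $[\frac78,\frac98]$. So both $G_t(q)=\mathbb E[h(r)/r]$ and the revenue actually earned, $\mathbb Eh(r)$, are within $C\delta$ of $R_t(q)$. The regret is at most $8\sqrt T/\delta+C\delta T$.

In the smooth case, $h(r)$ and $h(r)/r$ have $C(1+\beta)$-Lipschitz derivatives on $[\frac78,\frac98]$. Since $\mathbb Er=1$, the error $C\delta$ improves to $C(1+\beta)\delta^2$. Substituting the two values of $\delta$ completes the proof. ∎

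### A.3 Lower bounds

**Summary.** Each construction hides a uniformly random $\theta\in\{\pm1\}^d$, and the seller must correlate prices with $\theta$ to avoid regret. Lemma A.5 limits this correlation. We bound the regret on average over $\theta$, which bounds it for some $\theta$.

Let $\mathbb P_\theta$ be the law of the whole transcript, including the seller's randomness. Let $\theta^i$ be $\theta$ with coordinate $i$ flipped. Let $m_t$ be the conditional mean of $\theta$ given all that the seller knows when posting $p_t$.

> **Lemma A.5.** For every $t$, $\ \mathbb E\|m_t\|^2\le\frac1d\sum_i\mathbb E_\theta\,\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta^i})$.

*Proof.* By Jensen's inequality, $\mathbb Em_{t,i}^2$ can only increase if we condition on the whole transcript and on all coordinates of $\theta$ except the $i$-th. Fix those coordinates, and let $f_\pm$ be the transcript densities for $\theta_i=\pm1$. The conditional mean of $\theta_i$ is $(f_+-f_-)/(f_++f_-)$. Its second moment is
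$$\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2,$$
which is at most the KL divergence in either direction. ∎

We evaluate these divergences round by round with the chain rule, using
$$\mathrm{KL}(\mathrm{Ber}(q)\,\|\,\mathrm{Ber}(q'))\le\frac{(q-q')^2}{q'(1-q')}. \tag{5}$$

#### A.3.1 Proof of Theorem 4.1

**Instances.** Write $p=\mathbf 1+v$, let $\varepsilon\le1/20$, and set
$$D(p)=\mathbf 1-v-\varepsilon Mv.$$
The sales are $x=\mathbf 1-v+\zeta$, where $\zeta\in\{\pm\frac12\}^d$ has mean $-\varepsilon Mv$. We use two families.

- *Symmetric family.* $M=\operatorname{diag}(\theta)$, and the coordinates of $\zeta$ are independent. Set $N=1$.
- *Asymmetric family.* $M=\mathbf 1\theta^\top/d$. Split the products into $\lceil d/\kappa\rceil\le2d/\kappa$ groups of size at most $\kappa$. The vector $\zeta$ is constant within groups and independent across them. Set $N=\kappa d$.

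**Checking the assumptions.** In both families $M$ has operator norm at most $1$ for $\|\cdot\|$ and for $\|\cdot\|_\infty$. This gives (A1), and (A4) is immediate. The function $\phi$ is quadratic, and its Hessian $K+K^\top$ is within $2\varepsilon/(1-\varepsilon)$ of $-2I$, which gives (A3).

For (A2), a target $y=rz$ has $\|\mathbf 1-y\|_\infty\le0.155$. It is reached at $v=(I+\varepsilon M)^{-1}(\mathbf 1-y)$, and $\|v\|_\infty<1/4$. Finally, $\|J-J^\top\|$ is $0$ in the symmetric family and at most $2\varepsilon$ in the asymmetric one.

**Regret per round.** In both families $\langle\mathbf 1,Mv\rangle=\langle\theta,v\rangle$, so
$$R(\mathbf 1+v)=1-\|v\|^2-\varepsilon\langle\theta,v\rangle-\varepsilon\langle v,Mv\rangle.$$
At $v=-\varepsilon\theta/2$ the demand lies in $\mathcal X$, which gives $\phi^*\ge1+(1-\varepsilon)\varepsilon^2/4\ge1+\varepsilon^2/5$. Moreover,
$$\varepsilon\,\mathbb E\langle\theta,v_t\rangle=\varepsilon\,\mathbb E\langle m_t,v_t\rangle\ge-\varepsilon^2\mathbb E\|m_t\|^2-\tfrac14\mathbb E\|v_t\|^2.$$
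With $S:=\sum_t\mathbb E\|v_t\|^2$, the average regret is therefore at least
$$\frac{\varepsilon^2T}5+\frac S2-\varepsilon^2\sum_t\mathbb E\|m_t\|^2.$$

**Information.** All Bernoulli parameters lie in $[\frac14,\frac34]$. In the symmetric family, flipping $\theta_i$ shifts one of them by $2\varepsilon|v_i|$. In the asymmetric family, it shifts at most $2d/\kappa$ of them, each by $2\varepsilon|v_i|/d$. By Eq. (5), the divergence per round is at most $44\varepsilon^2v_i^2/N$ in both cases.

Lemma A.5 gives $\mathbb E\|m_t\|^2\le44\varepsilon^2S/N$. So the average regret is at least $\varepsilon^2T/5$ whenever $\varepsilon^4\le N/(88T)$. Take $\varepsilon^2=1/(400\sqrt T)$ in the symmetric family and $\varepsilon^2=\min\{\alpha^2,\sqrt{\kappa d/T}\}/400$ in the asymmetric one. Both choices meet this condition and (A5), and they give the two terms of the theorem. ∎

#### A.3.2 Proof of Theorem 4.2

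Let $\varepsilon\le1/100$ and $d=T$. Write $b_\pm=\mathbf 1\pm\varepsilon\theta$ and
$$s=\langle\mathbf 1,p\rangle,\qquad\tau=\langle\theta,p\rangle,\qquad z_\pm=\langle b_\pm,p\rangle=s\pm\varepsilon\tau.$$
On $[0,\frac54]^d$ we have $|\tau|\le s\le\frac54$, and
$$\mathbb E\tau_t=\mathbb E\langle m_t,p_t\rangle\le\tfrac54\big(\mathbb E\|m_t\|^2\big)^{1/2}. \tag{6}$$

Both demand functions below have all coordinates in $[0.1,1.9]$. Sales are independent across products and take values in $\{0,2\}$. By Eq. (5), changing the mean demand by $\Delta$ costs divergence at most $6\sum_j\Delta_j^2$ per round.

We compare against the price $p^\circ=(3\cdot\mathbf 1+\theta)/4\in\mathcal P$. With $\bar\theta=\langle\mathbf 1,\theta\rangle$, it has $s=\frac34+\frac14\bar\theta$ and $\tau=\frac14+\frac34\bar\theta$. Note that $\mathbb E\bar\theta=0$ and $\mathbb E\bar\theta^2=1/T$.

**Linear demand.** Let $D(p)=\frac34\mathbf 1+(\frac34-z_-)b_-$. This is $-\nabla U$ for the convex function $U=-\frac34s+\frac12(z_--\frac34)^2$. The revenue is
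$$R(p)=\tfrac9{16}-\big(z_--\tfrac34\big)^2+\tfrac34\varepsilon\tau.$$
It is concave with $3$-Lipschitz gradient, and
$$\mathbb ER(p^\circ)\ge\tfrac9{16}+\tfrac{3}{16}\varepsilon-2\varepsilon^2-\tfrac1T\ge\tfrac9{16}+\tfrac\varepsilon8-\tfrac1T.$$

Flipping $\theta_i$ changes every coordinate of $D$ by at most $C\varepsilon/d$, and coordinate $i$ by a further $2\varepsilon|z_--\frac34|$. Let $S:=\sum_t\mathbb E(z_{-,t}-\frac34)^2$. Lemma A.5 gives $\mathbb E\|m_t\|^2\le C\varepsilon^2(S+1)$. By Eq. (6), the average regret is at least
$$\frac{\varepsilon T}8-1+S-C\varepsilon^2T\sqrt{S+1}\ \ge\ \frac{\varepsilon T}8-2-C\varepsilon^4T^2.$$
Taking $\varepsilon$ to be a small constant times $T^{-1/3}$ gives regret $\Omega(T^{2/3})$.

**Nonsmooth revenue.** Let $c_\pm=\frac34\pm\varepsilon$. Define $h(y)=1-1/y$ for $y\ge1$, and $h(y)=0$ otherwise. With $h_\pm=h(z_\pm/c_\pm)$, set
$$D(p)=\mathbf 1-h_+b_+-h_-b_-=(1-h_+-h_-)\mathbf 1-\varepsilon(h_+-h_-)\theta.$$
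This is $-\nabla U$ for the convex $C^1$ function $U=-s+\sum_\pm\int_0^{z_\pm}h(y/c_\pm)\,dy$. The revenue is concave:
$$R(p)=s-\max\{z_+-c_+,0\}-\max\{z_--c_-,0\}.$$
It satisfies $R\le c_-+\varepsilon\tau$ everywhere, with equality at $(s,\tau)=(\frac34,\frac14)$. Since $R$ is Lipschitz in $(s,\tau)$, we get $R(p^\circ)\ge c_-+\frac\varepsilon4-|\bar\theta|$.

The function $h$ is $1$-Lipschitz both in $y$ and in $\log y$. For $s>0$, the bound $|\tau|\le s$ therefore gives
$$|h_+-h_-|\le\Big|\log\frac{z_+}{z_-}\Big|+\log\frac{c_+}{c_-}\le C\varepsilon,$$
and $h_+=h_-=0$ when $s=0$. So flipping $\theta_i$ changes every coordinate of $D$ by at most $C\varepsilon/d$, and coordinate $i$ by a further $C\varepsilon^2$.

Lemma A.5 gives $\mathbb E\|m_t\|^2\le C(\varepsilon^4T+\varepsilon^2)$. By Eq. (6), the average regret is at least
$$\varepsilon T\Big(\frac14-C\sqrt{\varepsilon^4T+\varepsilon^2}\Big)-\sqrt T.$$
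Taking $\varepsilon$ to be a small constant times $T^{-1/4}$ gives regret $\Omega(T^{3/4})$. ∎
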